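\documentclass[aps,prl,10pt,a4paper,reprint,nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Causal structures with only spurious quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wood and Spekkens [New Journal of Physics {\bf 17}, 033002 (2015)] showed that no classical causal model explains a Bell inequality violation without fine tuning. Khanna, Pusey and Colbeck [arXiv:2609.04157] recently gave examples of causal structures that behave in the opposite way: their faithful non-classical correlations are all spurious, meaning that a different causal structure explains them classically and faithfully. Here we determine exactly when this happens, for any number of variables. The faithful non-classical quantum correlations of a causal structure are all spurious if and only if its observed $d$-separation relations are those of a causal structure without latent nodes. In that case a single classical alternative explains all of them, and all post-quantum ones too. It has the same causal order as the original and can be found in polynomial time. In every other case we construct a faithful quantum distribution whose total variation distance from every classical model with the same $d$-separation relations exceeds $1/50$. For networks with inputs we also identify precisely which individual correlations are spurious.
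\end{abstract}
\maketitle

\section{Introduction}
Bell's theorem~\cite{bell} rules out classical explanations of certain quantum correlations within one causal structure. A sceptic can reply that the causal structure was wrongly chosen. For the Bell scenario this reply has a price: every classical alternative is fine tuned, in that it contains causal connections that leave no trace in the conditional independences of the data~\cite{wood}. The same holds for Bell scenarios with any number of parties~\cite{cavalcanti,pearlcavalcanti}.

Khanna, Pusey and Colbeck~\cite{KPC} showed that elsewhere the sceptic may pay no such price. They call a faithful non-classical distribution \emph{spurious} if it is classical and faithful in some other causal structure. They give a sufficient condition for all faithful non-classical distributions of a causal structure to be spurious, with an alternative that preserves the causal order and so cannot be excluded by relativity. They verify the condition for a six-node causal structure $H_1$ (their Theorem~3) and note four more examples. They also find two causal structures, $H_4$ and bi-locality, in which nothing is spurious (their Theorem~4).

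In this paper we replace the examples by a classification. Theorem~\ref{main} gives a simple graphical test, and shows that the sufficient condition of~\cite{KPC} holds whenever the test is passed. Whenever it is failed, there is a faithful quantum distribution that is not spurious, and it is separated from the classical alternatives by a distance that does not shrink with the size of the causal structure. Their condition is therefore also necessary, even if one cares only about quantum correlations and ignores the causal order.

The closest earlier general result is due to Evans~\cite{evans}. He proved that a causal structure whose classical correlations obey no non-trivial inequalities is classically equivalent to one without latent nodes (see~\cite{KAPW} for applications). Two things separate this from our question. The alternative causal structure may depend on the distribution, so we need one distribution that defeats all alternatives at once. Furthermore, this distribution must have a quantum realisation in the causal structure we started with. Quantum violations have been established for particular causal structures, including those with at most six nodes~\cite{fritz,thesis,closing}, but these results compare quantum and classical models within the same causal structure.

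\section{Correlations and districts within a causal structure}
We use the framework of~\cite{HLP,KPC}. A \emph{causal structure} is a finite directed acyclic graph whose nodes are either observed or latent. Observed nodes carry variables with finite alphabets of any size. A classical model gives every node a discrete variable, with a joint distribution that is the product of the distributions of each node given its parents. In a quantum model each latent node distributes a quantum state among its children, and each observed node performs a measurement that may depend on its observed parents. As in~\cite{KPC}, the latent nodes of the causal structure $H$ under study are parentless. We do not assume this of the classical alternatives.

The sets of observed distributions arising from classical and quantum models in $H$ are $\cC_H$ and $\cQ_H$. We write $X\perp Y|Z$ for $d$-separation, and $\cI_H$ for the set of distributions in which every $d$-separation among observed nodes is a conditional independence. A distribution in $\cI_H$ is \emph{faithful} to $H$ if it has no other conditional independences. The \emph{causal order} $\prec_H$ is the relation of being a proper ancestor, restricted to observed nodes.

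\begin{definition}[Spurious correlations~\cite{KPC}]
A distribution $P$ is \emph{non-classical and non-fine tuned} (NCNFT) in $H$ if it is faithful to $H$ and $P\notin\cC_H$. Such a $P$ is \emph{spurious} if there is a causal structure $G$ such that $P\in\cC_G$ and $P$ is faithful to $G$. If $G$ can be chosen with the same causal order as $H$, then $P$ is spurious \emph{respecting the causal order}.
\end{definition}

We abbreviate $S\cup\{v\}$ to $S+v$ and use a minus sign for the removal of nodes. The set $\An_G(S)$ consists of $S$ and all its ancestors in $G$, including latent ones. The \emph{family} of a node consists of the node and its parents. The \emph{moral graph} $M_G(S)$ is the undirected graph on $\An_G(S)$ that joins two nodes when they both lie in the family of a node of $\An_G(S)$. We rely on three standard facts.
\begin{itemize}
\item[(F1)] $X\perp Y|Z$ holds in $G$ if and only if every path from $X$ to $Y$ in $M_G(X\cup Y\cup Z)$ meets $Z$~\cite{lauritzen}.
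\item[(F2)] In a classical model, $d$-separation implies conditional independence, for latent as well as observed nodes. If $D$ has no latent nodes then $\cC_D=\cI_D$~\cite{lauritzen}. In general $\cC_H\subseteq\cQ_H\subseteq\cI_H$~\cite{HLP}.
\item[(F3)] Every causal structure has a classical model with binary variables whose distribution is faithful~\cite{meek}.
\end{itemize}

A set $W$ of observed nodes of $H$ is \emph{ancestral} if it contains the observed parents of its members, and $\an(S)$ is the smallest ancestral set containing $S$. A \emph{sink} of $W$ is a member with no child in $W$.

\begin{definition}[Districts]
Let $W$ be ancestral and $v\in W$. The \emph{district} $\Delta_W(v)$ is the set of nodes that can be reached from $v$ by steps between nodes of $W$ that share a latent parent. The set $F_W(v)$ consists of $\Delta_W(v)$ and the observed parents of its members.
\end{definition}
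Both sets grow with $W$. A sink can belong to $F_W(t)$ only by belonging to $\Delta_W(t)$, so
\begin{equation}\label{sink}
v\in F_W(t)\ \Rightarrow\ F_W(v)=F_W(t)\quad\text{for sinks $v$ of $W$.}
\end{equation}
Let $H^W$ be the undirected graph on $W$ that joins two nodes when they lie in a common $F_W(v)$. The next lemma is Richardson's augmentation criterion~\cite{richardson}.

\begin{lemma}\label{aug}
Let $X,Y,Z$ be disjoint sets of observed nodes and $W=\an(X\cup Y\cup Z)$. Then $X\perp Y|Z$ holds in $H$ if and only if every path from $X$ to $Y$ in $H^W$ meets $Z$.
\end{lemma}
\begin{proof}
Two latent nodes are adjacent in $M_H(W)$ exactly when they have a common child in $W$. Hence two observed nodes are joined in $M_H(W)$ by a path with no observed interior node exactly when they lie in a common $F_W(v)$. Now apply (F1).
\end{proof}

Our test is based on the following notion.
\begin{definition}[Stable nodes and peelability]
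A node $v$ of an ancestral set $W$ is \emph{stable in $W$} if
\[F_U(v)=F_W(v)\cap U\]
for every ancestral $U$ with $v\in U\subseteq W$. The causal structure $H$ is \emph{peelable} if every non-empty ancestral set has a stable sink.
\end{definition}
By monotonicity, $v$ is stable in $W$ exactly when $u\in F_{\an(u,v)}(v)$ for each $u\in F_W(v)$, which can be checked in polynomial time. If such a $u$ lies outside $\Delta_W(v)$, it must then have a child in $\an(u,v)$, and this child is not an ancestor of $u$. Thus
\begin{equation}\label{before}
u\in F_W(v)-\Delta_W(v)\ \Rightarrow\ u\prec_Hv\quad\text{for stable $v$.}
\end{equation}

To test peelability, delete stable sinks one at a time, starting from the set of all observed nodes. If $H$ is peelable this never gets stuck, and it yields an ordering $v_1,\dots,v_n$ in which $v_k$ is a stable sink of the ancestral set $V_k=\{v_1,\dots,v_k\}$. Conversely, given such an ordering, the last node of any non-empty ancestral set is a stable sink of that set. For example, $H_1$ of~\cite{KPC} is peeled by deleting $F,E,C,D$ in turn. In the Bell causal structure the sinks are the two outcomes, and neither is stable.

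\section{Results}
Our main result is the following, in which $d(P,Q)=\frac12\|P-Q\|_1$ is the total variation distance.

\begin{theorem}\label{main}
For every causal structure $H$ the following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is peelable.
\item[(ii)] $H$ has the same observed $d$-separation relations as a causal structure without latent nodes.
\item[(iii)] Edges can be added to $H$, without changing its causal order or its observed $d$-separation relations, to give a causal structure $G$ with $\cC_G=\cI_H$.
\item[(iv)] Every NCNFT distribution in $H$ is spurious respecting the causal order.
\item[(v)] Every NCNFT distribution in $H$ that belongs to $\cQ_H$ is spurious.
\end{enumerate}
If these conditions fail, there are a faithful $P\in\cQ_H$ and two observed $d$-separation relations of $H$ such that $d(P,Q)>1/50$ for every $Q$ that is classically compatible with any causal structure obeying those two relations.
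\end{theorem}

We begin with the classical construction. The idea is to let each node recompute the earlier members of its district from their randomness, instead of reading their values. This is in the spirit of the edge-adding rule in Theorem~26 of~\cite{HLP}. That a latent-free equivalent, when one exists, can be chosen to extend the causal order also follows from work of Zhang and Spirtes~\cite{zhang}; here we need an alternative that keeps the order unchanged.

\begin{lemma}\label{peel}
If $H$ is peelable then (ii) and (iii) hold, and $G$ can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Take $v_1,\dots,v_n$ as above and put $\Delta_k=\Delta_{V_k}(v_k)$ and $F_k=F_{V_k}(v_k)$. For $j<k$, either $\Delta_j$ and $\Delta_k$ are disjoint, or $\Delta_j\subseteq\Delta_k$ and $F_j\subseteq F_k$. Let $D$ be the latent-free causal structure in which the family of $v_k$ is $F_k$. Form $G$ from $H$ by adding, for each $k$, an edge to $v_k$ from every latent or observed node outside $\Delta_k$ that has a child in $\Delta_k$. By~\eqref{before}, $G$ is acyclic and has the same causal order as $H$.

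We show that $H$, $D$ and $G$ have the same observed $d$-separation relations. Let $S=X\cup Y\cup Z$ and $U=\an(S)$.

Suppose $X\perp Y|Z$ fails in $D$. Among the sets $\Delta_k$ with $v_k\in U$, keep the maximal ones. They are disjoint, their union $U^+$ contains $U$, and $F_k\subseteq\Delta_k\cup U$ by~\eqref{before}. The family in $D$ of any node of $U^+$ lies in one of the corresponding $F_k$. Hence $\An_D(S)\subseteq U^+$, and $M_D(S)$ is contained in the union of the complete graphs on these $F_k$. Take a shortest path in this union from $X$ to $Y$ that avoids $Z$. A node outside $U$ lies in only one of the complete graphs and could be bypassed, so the path stays in $U$. By stability,
\[F_k\cap U=F_{U\cap V_k}(v_k)\subseteq F_U(v_k).\]
The path therefore lies in $H^U$, and $X\perp Y|Z$ fails in $H$.

If it fails in $H$, it fails in $G$, which has more edges.

Suppose it fails in $G$. A latent node gains the child $v_j$ only if it already has a child in $\Delta_j$, so each $V_k$ has the same districts in $G$ as in $H$. The observed parents gained by $v_j$ lie in $F_j$, so the sets $F_k$ are also unchanged. A district of $U$ in $G$ whose last node is $v_k$ thus lies, together with its observed parents, in $F_k$. Since $D$ contains all edges of $H$ between observed nodes, $U\subseteq\An_D(S)$. Hence $G^U$ is a subgraph of $M_D(S)$, and $X\perp Y|Z$ fails in $D$.

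This proves (ii) and shows that $\cC_G\subseteq\cI_H=\cC_D$. Any $P\in\cC_D$ is generated by equations $v_k=f_k(F_k-v_k,\xi_k)$ with independent random variables $\xi_k$. If $v_k$ has a latent parent in $H$, store $\xi_k$ in one such parent. Otherwise $v_k$ belongs to no $\Delta_j$ with $j\neq k$, and it generates $\xi_k$ locally. In $G$, the node $v_k$ has access to the values of $F_k-\Delta_k$ and to $\xi_j$ for all $v_j\in\Delta_k$. Since $F_j\subseteq F_k$ for these $j$, it can evaluate their equations in order, ending with its own. Thus $P\in\cC_G$.
\end{proof}

For the converse we first locate two regions of $H$ that can act as the wings of a Bell test.

\begin{lemma}\label{wings}
If $H$ is not peelable, there are ancestral sets $W_A$ and $W_B$, neither containing the other, and nodes $u\neq u'$ in $W_B$ and $w\neq w'$ in $W_A$ such that
\begin{equation}\label{two}
\begin{split}
u&\perp u'\,|\,W_B-\{u,u'\},\\
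w&\perp w'\,|\,W_A-\{w,w'\}.
\end{split}
\end{equation}
Moreover, put $Z=W_A\cap W_B$, $\cA=W_A-Z$ and $\cB=W_B-Z$. For every $\prec_H$-minimal element $A$ of $\cA$ and $B$ of $\cB$:
\begin{enumerate}
\item[(a)] $u,u'\in F_{W_B+A}(A)$ and $w,w'\in F_{W_A+B}(B)$;
\item[(b)] $A$ and $B$ lie in the same district of $Z+A+B$.
\end{enumerate}
\end{lemma}
The observed parents of $A$ and $B$ lie in $Z$, so the sets appearing in (a) and (b) are ancestral.
\begin{proof}
Call a node a \emph{top} of its district in an ancestral set $W$ if it is stable in $W$ and has no child in that district. Suppose every district of a non-empty $W$ has a top, and let $t$ be $\prec_H$-maximal among all tops. A child of $t$ in $W$ would lie in another district, with top $t'$ say, and~\eqref{before} would give $t\prec_Ht'$. So $t$ is a stable sink of $W$.

Since $H$ is not peelable, we can therefore choose a minimal ancestral set $V$ that has a district $\Delta$ without a top. Let $F$ consist of $\Delta$ and its observed parents. For $t\in\Delta$ and ancestral $U$ with $t\in U\subseteq V$ we have $F_U(t)=F_{U\cap\an(\Delta)}(t)$, so a top of $\Delta$ in $\an(\Delta)$ would be a top in $V$. By minimality $V=\an(\Delta)$. Hence every sink of $V$ lies in $\Delta$, and none is stable.

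Say that an ancestral set $W\subseteq V$ is \emph{deficient} for a sink $s$ of $V$ if $s\in W$ and $F_W(s)\subsetneq F\cap W$. Every sink has a deficient set, and $V$ is never deficient. Let $W_B$ be maximal among all sets that are deficient for some sink, and let $u$ be such a sink. As $W_B\neq V$, some sink $w$ of $V$ lies outside $W_B$. Let $W_A$ be maximal among the sets deficient for $w$. Then $W_A\not\subseteq W_B$ because of $w$, and $W_B\not\subseteq W_A$ by maximality of $W_B$. Choose
\begin{align*}
u'&\in(F\cap W_B)-F_{W_B}(u),\\
w'&\in(F\cap W_A)-F_{W_A}(w).
\end{align*}
Then~\eqref{two} follows from~\eqref{sink} and Lemma~\ref{aug}. The rest of the proof is symmetric in the two wings.

The set $W_B+A$ is not deficient for $u$, so adding $A$ to $W_B$ enlarges the district of $u$. This district must then contain $A$. Thus $A\in\Delta$ and
\begin{equation}\label{full}
F_{W_B+A}(A)=F\cap(W_B+A).
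\end{equation}
Together with its counterpart for $B$, this gives (a).

If $W_B+A=W_A+B=V$, then $Z+A+B=V$ and (b) holds because $A,B\in\Delta$. Otherwise, suppose that $W_B+A\neq V$. By minimality of $V$, the district of $A$ in $W_B+A$ has a top $t$. If $t\neq A$, then stability and~\eqref{full} give $F_{W_B}(t)=F\cap W_B$. This set contains $u$, so by~\eqref{sink} it equals $F_{W_B}(u)$, contradicting deficiency. Hence $A$ is stable in $W_B+A$. Since $B\in F$, it follows that $B\in F_{Z+A+B}(A)$. As $B$ is a sink of $Z+A+B$, this proves (b).
\end{proof}

We now describe the quantum strategy. It uses entanglement swapping~\cite{swap} to run a CHSH test~\cite{CHSH}. Following Fritz~\cite{fritz}, whose idea is also used in~\cite{evans,closing}, the settings are certified by their correlation with other observed nodes. Here each setting is spread over many nodes as a parity, as in Chaum's protocol~\cite{chaum}. A classical alternative may order the nodes within a wing differently from $H$, so we also copy the test data throughout each wing.

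For every pair $(A,B)$ in Lemma~\ref{wings}, run an independent copy of the following test. To \emph{publish} a bit is to include it in one's observed variable.

\emph{Settings.} Take a spanning tree of $\Delta_{W_B+A}(A)$ in which adjacent nodes share a latent parent. Attach each remaining node of $F_{W_B+A}(A)$ as a leaf to one of its children in the district. Give every edge of the tree an independent uniform bit. This bit is supplied by the shared latent parent or, for an attached leaf, is generated and published by the leaf. Every node $v\neq A$ of the tree publishes the parity $s_v$ of the bits on its edges, and $A$ takes the parity of the bits on its own edges as its setting $x$. The map from edge bits to $(s_v)_{v\neq A}$ is a bijection. Hence the $s_v$ are independent and uniform, and $x=\bigoplus_vs_v$. All of them are published in $W_B$, and they include $s_u$ and $s_{u'}$. In the same way $B$ obtains $y=\bigoplus_vr_v$, with bits $r_v$ published in $W_A$ that include $r_w$ and $r_{w'}$.

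\emph{Entanglement.} By (b) there is a path from $A$ to $B$, with interior in $Z$, whose consecutive nodes share a latent parent. Each consecutive pair receives $(\ket{00}+\ket{11})/\sqrt2$. Each interior node measures $\sigma_z\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$ on its two qubits and publishes the outcomes as bits. These \emph{swap bits} are independent and uniform. Let $m_0$ and $m_1$ be the parities of the outcomes of the first and second kind. Then $A$ and $B$ are left with the Bell state that has $\sigma_z\otimes\sigma_z=(-1)^{m_0}$ and $\sigma_x\otimes\sigma_x=(-1)^{m_1}$.

\emph{Outcomes.} Node $A$ measures $\sigma_z$ for setting $0$ and $\sigma_x$ for setting $1$, obtaining a bit $a$. Node $B$ measures $(\sigma_z+(-1)^y\sigma_x)/\sqrt2$, obtaining $b$. Given all the $s_v$, $r_v$ and swap bits, the outcomes have probability
\begin{equation}\label{box}
\tfrac14\Big(1+\tfrac1{\sqrt2}(-1)^{a\oplus b\oplus xy\oplus m_x}\Big).
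\end{equation}
Finally, $A$ and all its descendants in $\cA$ publish $(x,a)$, and $B$ and all its descendants in $\cB$ publish $(y,b)$. This is possible because a directed path between two nodes of a wing stays in that wing.

A node with nothing to publish outputs a bit fixed to $0$. Call the resulting distribution $P_0\in\cQ_H$. We say that a test is \emph{lost} if $a\oplus b\neq xy\oplus m_x$, which under $P_0$ has probability $(2-\sqrt2)/4$. We compare this with the following form of the CHSH bound.

\begin{lemma}\label{chsh}
Let the pairs of bits $(x,a)$ and $(y,b)$ be independent given $\Lambda$, and let $m_0,m_1$ be functions of $\Lambda$. If neither $x$ nor $y$ can be guessed from $\Lambda$ with probability above $\frac12+\delta$, then the test is lost with probability at least $\frac14-\delta$.
\end{lemma}
\begin{proof}
Fix the value of $\Lambda$, and let the less likely values of $x$ and $y$ have probabilities $\frac12-\delta_1$ and $\frac12-\delta_2$. The responses are a mixture, independent of $(x,y)$, of functions $a(x)$ and $b(y)$. No such functions satisfy all four equations $a(x)\oplus b(y)=xy\oplus m_x$, as their sum reads $0=1$. The test is therefore lost with probability at least $(\frac12-\delta_1)(\frac12-\delta_2)\geq\frac14-\frac12(\delta_1+\delta_2)$. The averages of $\delta_1$ and $\delta_2$ over $\Lambda$ are at most $\delta$.
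\end{proof}

The next lemma extracts a suitable $\Lambda$ from an arbitrary classical alternative.

\begin{lemma}\label{far}
Let $G$ be any causal structure with the same observed nodes as $H$ in which the relations~\eqref{two} hold. Then $d(P_0,Q)\geq(\sqrt2-1)/20$ for every $Q\in\cC_G$.
\end{lemma}
\begin{proof}
Put $\epsilon=d(P_0,Q)$. We may assume $\epsilon<1/4$. We also write $Q$ for the joint distribution of all nodes of $G$. In this proof, $\An$ and $M$ refer to $G$.

\emph{Step 1: no node of $\cA$ is in $\An(W_B)$.} Suppose $v\in\cA$ is such a node. Then $M(W_B+v)=M(W_B)$, so~\eqref{two} and (F1) give $u\perp u'|C$ in $G$, where $C=(W_B+v)-\{u,u'\}$. The node $v$ publishes the setting $x$ of some test. For that test, $s_u\oplus s_{u'}$ equals a function $h(C)$ under $P_0$, and so under $Q$ the equation $s_u\oplus s_{u'}=h(C)$ fails with probability at most $\epsilon$. Under $Q$ the two bits are independent given $C$, so the conditional probability of failure is at least $\min_sQ(s_u=s|C)$. Hence $s_u$ can be guessed from $C$ with error at most $\epsilon$ under $Q$, and at most $2\epsilon<1/2$ under $P_0$. But flipping both $s_u$ and $s_{u'}$ preserves $P_0$, so $s_u$ is uniform given $C$. This is a contradiction. In the same way, no node of $\cB$ is in $\An(W_A)$.

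Choose $A^*\in\cA$ and $B^*\in\cB$ minimal in their wings for the causal order of $G$. By Step~1,
\begin{equation}\label{anc}
\begin{split}
\An(Z+A^*)\cap(W_A\cup W_B)&=Z+A^*,\\
\An(Z+B^*)\cap(W_A\cup W_B)&=Z+B^*,
\end{split}
\end{equation}
and neither $A^*$ nor $B^*$ is in $\An(Z)$. Each node of a wing is equal to, or a descendant in $H$ of, a $\prec_H$-minimal node of that wing. So there is a test whose data are published by both $A^*$ and $B^*$. Fix this test. From now on $x,a,y,b$ denote the copies held by $A^*$ and $B^*$.

\emph{Step 2: a factorisation.} Give $A^*$ and $B^*$ new constant latent parents $e_A$ and $e_B$, each with no other child. This changes no observed $d$-separation relation. Let $K_A$ be the connected component of $e_A$ in $M(Z+A^*)-(Z+A^*)$, and let $Z_A$ be the set of its neighbours in $Z$. Define $K_B$ and $Z_B$ likewise, and put
\[\Gamma=K_A\cap K_B,\qquad Z_0=Z_A\cap Z_B.\]
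We claim that in $G$
\begin{align}
(K_A+A^*)&\perp(Z-Z_A)\,|\,Z_A,\label{s1}\\
\Gamma&\perp(Z-Z_0)\,|\,Z_0,\label{s2}\\
A^*&\perp B^*\,|\,\Gamma\cup Z.\label{s3}
\end{align}

The node $A^*$ has no child in $\An(Z+A^*)$, so its neighbours in $M(Z+A^*)$ are its parents. Each of these is equal or adjacent to $e_A$, and so lies in $K_A\cup Z_A$. Thus every edge of $M(Z+A^*)$ leaving $K_A+A^*$ ends in $Z_A$. This proves~\eqref{s1}, and the same argument applies to $B^*$.

The graph $M(Z\cup\Gamma)$ is a subgraph of both $M(Z+A^*)$ and $M(Z+B^*)$, so by~\eqref{anc} it contains neither $A^*$ nor $B^*$. A path in it that starts in $\Gamma$ therefore first meets $Z$ in a node of $Z_0$. This proves~\eqref{s2}.

For~\eqref{s3}, take a path from $A^*$ to $B^*$ in $M(Z+A^*+B^*)$ that avoids $Z$. It has an edge from some $p\in K_A+A^*$ to a node outside $K_A+A^*$, and this cannot be an edge of $M(Z+A^*)$. It therefore lies in the family of a node $c\in\An(B^*)-\An(Z+A^*)$. Since $p\neq c$, the node $p$ is a parent of $c$. A directed path from $p$ through $c$ to $B^*$ avoids $Z$, so $p\in K_B$. By~\eqref{anc} we have $p\neq A^*$, and hence $p\in\Gamma$, as required.

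Write $\alpha$ and $\beta$ for the values of $A^*$ and $B^*$. By (F2),
\begin{equation}\label{fact}
Q(z\gamma\alpha\beta)=Q(z)Q(\gamma|z_0)Q(\alpha|\gamma z_A)Q(\beta|\gamma z_B).
\end{equation}
Here and below, distributions conditioned on events of probability zero are chosen arbitrarily. Let $\Lambda$ consist of $\Gamma$, $Z_0$ and the swap bits of the fixed test.

\emph{Step 3: the settings are hidden from $\Lambda$.} Let $K$ be the connected component of $e_B$ in $M(W_B)-W_B$, and let $N$ be the set of its neighbours in $W_B$. By~\eqref{anc}, $K_B$ is disjoint from $W_B$. It follows that $\Gamma\subseteq K_B\subseteq K$ and $Z_0\subseteq N$. By (F1) we have $K\perp(W_B-N)|N$, so the distribution of $\Gamma$ given $W_B$ depends only on $N$. By~\eqref{two}, $N$ cannot contain both $u$ and $u'$. Suppose $u\notin N$, the other case being identical.

Let $\tilde x=\bigoplus_vs_v$, which is a function of $W_B$, and let $g$ be any bit-valued function of $\Lambda$. Define a function of the variables in $W_B$ by
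\[\phi=\sum_\gamma Q(\gamma|N)\,\mathbf 1\big[g(\gamma,Z_0,\text{swap bits})=\tilde x\big].\]
Then $0\leq\phi\leq1$, and the mean of $\phi$ under $Q$ is $Q(g(\Lambda)=\tilde x)$. Flipping $s_u$ turns $\phi$ into $1-\phi$. It also preserves the marginal of $P_0$ on $W_B$, because $x$ and $a$ are not published there and the sum of~\eqref{box} over $a$ is constant. So $\phi$ has mean $\frac12$ under $P_0$, and mean at most $\frac12+\epsilon$ under $Q$. Since $Q(x\neq\tilde x)\leq\epsilon$, we obtain
\begin{equation}\label{guess}
Q(g(\Lambda)=x)\leq\tfrac12+2\epsilon.
\end{equation}
Exchanging the wings gives the same bound for $y$.

\emph{Step 4: the CHSH bound.} Form $Q'$ by replacing $Q(z)$ with $P_0(z)$ in~\eqref{fact}. This changes the probability of any event by at most $\epsilon$. The bits published in $Z$ are mutually independent under $P_0$. Hence, under $Q'$, the disjoint sets $Z_A-Z_0$ and $Z_B-Z_0$ are independent given $\Lambda$, and therefore so are $A^*$ and $B^*$. By~\eqref{guess}, Lemma~\ref{chsh} applies to $Q'$ with $\delta=3\epsilon$. Passing back to $Q$ and then to $P_0$ gives
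\[\frac{2-\sqrt2}{4}\geq\frac14-5\epsilon,\]
which is the claimed bound.
\end{proof}

It remains to remove the accidental independences of $P_0$. As in~\cite{KPC}, we do so by a small perturbation.

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{peel}, (i) implies (ii) and (iii). A distribution faithful to $H$ is faithful to every causal structure with the same observed $d$-separation relations. So (iii) implies (iv), which is Theorem~1 of~\cite{KPC}, and (ii) implies (v) by (F2). Clearly (iv) implies (v).

Now suppose (i) fails. Take a faithful binary classical model for $H$ from (F3). Embed its alphabets in those of $P_0$, and extend its response functions arbitrarily to the remaining values. Let each latent node distribute both its classical variable and its share of the quantum strategy. Let each observed node, independently, use its classical response with probability $\eta$ and its quantum response otherwise. The result $P_\eta\in\cQ_H$ is polynomial in $\eta$. It equals $P_0$ at $\eta=0$ and is faithful at $\eta=1$.

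A conditional independence is a set of polynomial equations in the probabilities. One that is not implied by $d$-separation fails at $\eta=1$, and so holds for only finitely many $\eta$. Hence $P=P_\eta$ is faithful for all sufficiently small $\eta>0$. Since $(\sqrt2-1)/20>1/50$, Lemma~\ref{far} gives the final claim of the theorem for $\eta$ small enough. The relations~\eqref{two} hold in every causal structure to which $P$ is faithful, including $H$. Thus $P$ is NCNFT in $H$ and is not spurious, so (v) fails.
\end{proof}

A causal structure that is not peelable may still have some spurious correlations. We can identify these exactly for \emph{networks with inputs}. Such a network has observed nodes $X_i$ and $A_i$ for each party $i$, edges $X_i\to A_i$, and latent sources whose children are among the $A_i$. Call a set of at least two parties a \emph{clique} if every two of them share a source. Let $\widehat H$ be obtained from the network $H$ by adding a common source for each clique. The next theorem extends the bi-locality case of Theorem~4 in~\cite{KPC} to all networks. For a single source it gives the conclusion of~\cite{wood,pearlcavalcanti} for independent inputs.

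\begin{theorem}\label{net}
Let $H$ be a network with inputs. An NCNFT distribution in $H$ is spurious if and only if it lies in $\cC_{\widehat H}$. If every clique has a common source in $H$, then no NCNFT distribution is spurious. Otherwise $\cQ_H$ contains both spurious and non-spurious NCNFT distributions.
\end{theorem}
\begin{proof}
By Lemma~\ref{aug}, $H$ and $\widehat H$ have the same observed $d$-separation relations. This gives the ``if'' part.

Conversely, let $P\in\cC_G$ be faithful to both $G$ and $H$, so that these have the same observed $d$-separation relations. Let $S$ be the set of inputs. The distribution on $\An_G(S)$ is a product of factors on families. Given $S$, the connected components of $M_G(S)-S$ are therefore independent, and each depends only on its neighbours in $S$. So we can sample the model conditioned on $S$ using independent seeds, one for each component and one for each node outside $\An_G(S)$. A component is computed from its seed and its neighbours in $S$, and any other node from its seed and its parents.

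Let $R_i$ be the connected component of $A_i$ in $M_G(S+A_i)-S$. It contains every component of $M_G(S)-S$ that it meets, and all parents of its nodes that are not in $S$. Thus $A_i$ is a function of the seeds belonging to $R_i$ and of the neighbours of $R_i$ in $S$. Since $A_i\perp(S-X_i)|X_i$, the only possible such neighbour is $X_i$. If $i$ and $j$ share no source in $H$, then $A_i\perp A_j|S$, so $R_i$ and $R_j$ are disjoint. Each seed is hence used by a clique or by at most one party. The inputs are independent under $P$, so $P\in\cC_{\widehat H}$.

If every clique has a common source then $\cC_{\widehat H}=\cC_H$, and nothing is spurious. Otherwise take a minimal clique $J$ without a common source. It has at least three parties, two of which we call $1$ and $2$. We adapt Fritz's construction~\cite{fritz}, ignoring the inputs. A common source of $J-2$ sends a uniform bit $x$ to those parties, and a common source of $J-1$ sends a uniform bit $y$ to those parties. All recipients publish these bits. Parties $1$ and $2$ also perform the CHSH test~\eqref{box} with $m_0=m_1=0$. Outputs outside $J$ are constant, so the distribution of the outputs is classical in $\widehat H$.

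Suppose it were classical in $H$, and regard inputs and local randomness as private sources. A variable that is almost surely a function of each of two sets of independent sources is a function of their intersection, since given the intersection it is independent of itself. So $x$ is a function of the sources common to $J-2$, none of which reaches party $2$. It is thus independent of the set $\Lambda$ of sources shared by $1$ and $2$, and likewise so is $y$. This contradicts Lemma~\ref{chsh} with $\delta=0$.

Now run an independent faithful classical model for $H$ alongside this strategy, using its inputs and appending its outputs. The result is faithful and lies in $\cQ_H\cap\cC_{\widehat H}$. It is not in $\cC_H$: the outputs have no children, so the appended parts could be discarded from any classical model. It is therefore spurious. Finally, the inputs and outputs of two parties that share a source form an ancestral set with no stable sink, so Theorem~\ref{main} supplies a quantum NCNFT distribution that is not spurious.
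\end{proof}

\section{Conclusion}
Whether a causal structure can produce faithful quantum correlations that defeat every faithful classical explanation depends only on its observed $d$-separation relations. If these can be reproduced without latent nodes, then it cannot, and neither post-quantum resources nor knowledge of the spacetime locations of the variables changes this. In all other cases the conclusion of Wood and Spekkens extends to it, with a quantum distribution at a constant distance from all classical models that obey two of its $d$-separation relations.

We have not tried to optimise the constant $1/50$. Note also that statements (iv) and (v) of Theorem~\ref{main} can hold vacuously, and we do not decide which peelable causal structures have a classical-quantum gap. Beyond networks with inputs, it remains open to describe the individual spurious correlations of a causal structure that is not peelable.

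\begin{thebibliography}{99}
\bibitem{bell} J.~S. Bell, ``On the Einstein-Podolsky-Rosen paradox,'' Physics {\bf 1}, 195 (1964).
\bibitem{wood} C.~J. Wood and R.~W. Spekkens, ``The lesson of causal discovery algorithms for quantum correlations: Causal explanations of Bell-inequality violations require fine-tuning,'' New J. Phys. {\bf 17}, 033002 (2015).
\bibitem{cavalcanti} E.~G. Cavalcanti, ``Classical causal models for Bell and Kochen-Specker inequality violations require fine-tuning,'' Phys. Rev. X {\bf 8}, 021018 (2018).
\bibitem{pearlcavalcanti} J.~C. Pearl and E.~G. Cavalcanti, ``Classical causal models cannot faithfully explain Bell nonlocality or Kochen-Specker contextuality in arbitrary scenarios,'' Quantum {\bf 5}, 518 (2021), arXiv:1909.05434.
\bibitem{KPC} S.~Khanna, M.~F. Pusey, and R.~Colbeck, ``Spurious quantum correlations,'' arXiv:2609.04157 (2026).
\bibitem{evans} R.~J. Evans, ``Latent-free equivalent mDAGs,'' arXiv:2209.06534 (2023).
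\bibitem{KAPW} S.~Khanna, M.~Maciel Ansanelli, M.~F. Pusey, and E.~Wolfe, ``Classifying causal structures: Ascertaining when classical correlations are constrained by inequalities,'' arXiv:2308.02380 (2023).
\bibitem{fritz} T.~Fritz, ``Beyond Bell's theorem: correlation scenarios,'' New J. Phys. {\bf 14}, 103001 (2012).
\bibitem{thesis} M.~Maciel Ansanelli, \emph{Bidirectional insights between classical and quantum causal inference}, Ph.D. thesis, University of Waterloo (2026).
\bibitem{closing} S.~Khanna, M.~Pusey, and R.~Colbeck, ``Closing the problem of which causal structures of up to six total nodes have a classical-quantum gap,'' arXiv:2512.04058 (2025).
\bibitem{HLP} J.~Henson, R.~Lal, and M.~F. Pusey, ``Theory-independent limits on correlations from generalized Bayesian networks,'' New J. Phys. {\bf 16}, 113043 (2014).
\bibitem{lauritzen} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer, ``Independence properties of directed Markov fields,'' Networks {\bf 20}, 491 (1990).
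\bibitem{meek} C.~Meek, ``Strong completeness and faithfulness in Bayesian networks,'' in \emph{Proc. 11th Conf. on Uncertainty in Artificial Intelligence} (1995), p.~411.
\bibitem{richardson} T.~Richardson, ``Markov properties for acyclic directed mixed graphs,'' Scand. J. Stat. {\bf 30}, 145 (2003).
\bibitem{zhang} J.~Zhang and P.~Spirtes, ``A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables,'' in \emph{Proc. 21st Conf. on Uncertainty in Artificial Intelligence} (2005), arXiv:1207.1419, Proposition~2.
\bibitem{swap} M.~\.Zukowski, A.~Zeilinger, M.~A. Horne, and A.~K. Ekert, ``\,`Event-ready-detectors' Bell experiment via entanglement swapping,'' Phys. Rev. Lett. {\bf 71}, 4287 (1993).
\bibitem{CHSH} J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt, ``Proposed experiment to test local hidden-variable theories,'' Phys. Rev. Lett. {\bf 23}, 880 (1969).
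\bibitem{chaum} D.~Chaum, ``The dining cryptographers problem: Unconditional sender and recipient untraceability,'' J. Cryptology {\bf 1}, 65 (1988).
\end{thebibliography}

\end{document}
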